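# Spare Regions and the Rate of Convergence of the Conditional Super Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Super Learner (CSL) divides the covariate space into regions and predicts with one expert in each. Its excess risk is known to be $O_P(n^{-1/2})$, and smaller under a Bernstein condition. We ask whether a few spare regions can replace that condition: how fast can a tree with $K+s$ regions match the best tree with $K$? For constant experts, $d$ covariates and $K>2^d+2d$, we find the minimax exponent for every $s$, for vertical and oblique cuts, and for arbitrary and uniform designs. Under arbitrary designs only the exponents $1/2$, $2/3$ and $1$ occur, and the first improvement comes at $s=d$. Under the uniform design every exponent $(2d-m)/(3d-2m)$ with $0\le m\le d$ occurs, and one oblique cut achieves what takes $d$ vertical cuts. The upper bounds for arbitrary designs extend to cross-validated stacking of any bounded library within the regions.

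## 1 Introduction

A library of predictors can be used by selecting one member or by combining several [6, 20]. Under squared loss the two strategies have different rates. Selection from a non-convex class can leave an excess risk of order $n^{-1/2}$ [14, 15]. A weighted average of just two members brings this down to $1/n$, up to logarithms, for finite and parametric classes [2, 8, 16].

The CSL of Valdes, Interian, Gennatas and van der Laan [19] selects locally. A classifier, called the oracle, divides the covariate space into a few readable regions, and each region has its own expert. Theorem 3.1 of [19] bounds the excess risk by $O_P(n^{-1/2})$, which is $n^{-1/4}$ on the square root scale. Its faster rate assumes a Bernstein condition, with a constant called $M_{2,cv}$. That condition fails when two different predictors tie for best.

The known results for trees sit at two extremes. With $K$ leaves, the oracle inequalities of Chatterjee and Goswami [7] and of Xu, Ghosh and Tan [22] have a leading constant above one. Optimizing the constant in [22] gives excess risk of order $\sqrt{\log n/n}$ over the best $K$-leaf tree. Averaging two trees gives the fast rate [16], but the result can have $K^2$ regions.

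This article asks what rate is possible with $K+s$ regions, for each $s$. We know of no published result on this question. Its answer is Table 1. More precisely, we:

1. Give one algorithm that attains every exponent in Table 1.
2. Prove that no estimator attains a better exponent.
3. Show that $d$ spare regions remove the need for the Bernstein condition when any bounded library is stacked within regions.
4. Show that with many covariates, the number of spare regions needed to beat $n^{-1/2}$ is of order $\log K$.

| Cuts | Design | $\gamma=1/2$ | Intermediate $\gamma$ | $\gamma=1$ |
|---|---|---|---|---|
| vertical | arbitrary | $s<d$ | $2/3$ for $d\le s<2d$ | $s\ge 2d$ |
| oblique | arbitrary | $s<d$ | $2/3$ for $s=d$ | $s\ge d+1$ |
| vertical | uniform | $s<d$ | $\gamma_{s-d}$ for $d\le s<2d$ | $s\ge 2d$ |
| oblique | uniform | $s=0$ | $\gamma_{s-1}$ for $1\le s\le d$ | $s\ge d+1$ |

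**Table 1.** For constant experts and fixed $K>2^d+2d$, the minimax excess risk with $s$ spare regions lies between $cn^{-\gamma}$ and $C(\log n/n)^{\gamma}$. Here $\gamma_m=(2d-m)/(3d-2m)$, which increases from $\gamma_0=2/3$ to $\gamma_d=1$.

## 2 Conditional Super Learner with Spare Regions

We observe $n$ independent copies of $(X,Y)\sim P_0$, with $X\in[0,1]^d$ and $|Y|\le1$. The design $\mu$ is the law of $X$, and $\psi_0(x)=E(Y\mid X=x)$. The volume of a set $B$ is $|B|$.

Positive constants $c,C$ may change from line to line. They depend only on $K,s,d$ and on the quantities $J,V,\eta$ defined below. All statements are for $n\ge C$.

### 2.1 Definition of the candidates

**Regions:** A *cut* is an open or closed half-space. We allow either *vertical* cuts, whose normals are coordinate vectors, or *oblique* cuts, which are unrestricted. Set $\kappa=2d$ in the first case and $\kappa=d+1$ in the second.

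A *$j$-cell* is the intersection of the cube with at most $j$ cuts. The oracle is a binary tree of cuts, and its leaves, which may be empty, are the regions. If there are $L$ leaves, each is an $(L-1)$-cell. To *delete* a leaf is to replace its parent by its sibling subtree. Deletion can only enlarge the other leaves.

**Experts:** Let $\hat\Psi_1,\dots,\hat\Psi_J$ be any learning algorithms with predictions in $[-1,1]$. Split the data into $V$ nearly equal folds, with training samples $P_{n,v}$ and validation samples $P^1_{n,v}$. For $0\le\eta\le1$ let
$$W_\eta=\Big\{w\in\mathbb R^J:\ \sum_jw_j=1,\ w_j\ge-\eta\Big\}.$$
A *candidate* is a tree with a weight vector $w_A\in W_\eta$ at each leaf $A$. In fold $v$ it predicts
$$f(v,x)=\sum_A \mathbf 1_A(x)\sum_j w_{A,j}\,\hat\Psi_j(P_{n,v})(x).$$
The inner sum is the *expert* of $A$. Let $\mathcal F_K$ be the set of candidates with at most $K$ leaves and weights in $W_0$.

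**Risk:** The risk, the cross-validated risk and the norm are
$$R(f)=\frac1V\sum_vP_0(Y-f(v,X))^2,\qquad R_n(f)=\frac1V\sum_vP^1_{n,v}(Y-f(v,X))^2,$$
$$\|f\|^2=\frac1V\sum_v\int f(v,x)^2\,d\mu(x).$$
Thus $R(f)-\|f-\psi_0\|^2$ does not depend on $f$.

**Constant experts:** A library that does not depend on the data needs no splitting. We then take $V=1$ and validate on the whole sample. By *constant experts* we mean the library $\{-1,+1\}$ with $\eta=0$. In that case $\mathcal F_K$ consists of the regression trees with at most $K$ leaves and values in $[-1,1]$.

### 2.2 Decomposing a region

The numbers $d$ and $\kappa$ enter through two classical decompositions. Identities like the first appear in [17, 21].

**Lemma 2.1.** *Let $B$ be a $2K$-cell.*

*(i) $\mathbf 1_B$ is a linear combination of indicators of $d$-cells, with absolute coefficients summing to at most $C$.*

*(ii) $B$ is a disjoint union of at most $C$ sets whose indicators are pointwise limits of indicators of $\kappa$-cells.*

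**Proof.** (i) Take $d+1$ cuts $H_i$, each of the form $\{\alpha_i\ge0\}$ or $\{\alpha_i>0\}$ with $\alpha_i$ affine. Choose $\lambda\ne0$ such that $\sum_i\lambda_i\alpha_i$ is constant. Label $H_i$ and its complement as $H_i^+,H_i^-$ so that $\lambda_i\alpha_i\ge0$ on $H_i^+$.

Suppose that $x^+\in\bigcap H_i^+$ and $x^-\in\bigcap H_i^-$. Then $\lambda_i\alpha_i(x^+)>\lambda_i\alpha_i(x^-)$ whenever $\lambda_i\ne0$, which contradicts constancy. So one of these intersections is empty. Expanding its indicator expresses $\prod_i\mathbf 1_{H_i}$ as a signed sum of shorter products. Apply this repeatedly to the product that defines $B$.

(ii) With vertical cuts, $B$ is a box and hence a $2d$-cell. With oblique cuts, make all defining inequalities weak. This gives a polytope with at most $C$ vertices, and $B$ is a union of relative interiors of its faces. A triangulation without new vertices divides $B$ into at most $C$ relatively open simplices.

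Each such simplex $T$ is a pointwise limit of closed $d$-simplices. Take a slightly shrunken closed copy of $T$ as a face, and let any remaining vertices tend to the barycenter of $T$. $\Box$

### 2.3 A two tree algorithm

**Definition 1.** A *refinement* of $f\in\mathcal F_K$ is a candidate obtained by making at most $s$ further splits in the tree of $f$ and choosing any weights in $W_\eta$. The *gain* of $f$ is
$$G(f)=R(f)-\inf\{R(g):g\text{ refines }f\}\in[0,4].$$

For any leaf $A$ and $s$-cell $S$, some refinement has $A\cap S$ as a leaf.

> **Algorithm 1: CSL with $s$ spare regions**
>
> **Input:** the data, the library, $K$, $s$ and $\eta$.
>
> 1. Fit the library on each training sample.
> 2. Minimize $R_n(f)+R_n(g)$ over pairs in which $f\in\mathcal F_K$ and $g$ refines $f$. Call a minimizer $(\hat f,\hat g)$.
>
> **Result:** $\hat g$, which has at most $K+s$ regions.

The minimum exists because the sample has finitely many partitions and the weights range over compact sets.

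## 3 Theoretical Guarantees

This section has four parts:

1. A reduction of the rate of Algorithm 1 to a deterministic inequality.
2. Proofs of that inequality, for any library and then for constant experts.
3. Matching lower bounds.
4. The case of many covariates.

### 3.1 Rate of convergence

The inequality we need says that two trees must be close if neither can be improved much.

**Theorem 3.1.** *Let $0\le\beta\le1$, and suppose that*
$$\|f-f'\|^2\le C\{G(f)+G(f')\}^\beta\qquad\text{for all }f,f'\in\mathcal F_K.\tag{1}$$
*Then, with probability at least $1-1/n$ and hence also in expectation,*
$$R(\hat g)-\inf_{\mathcal F_K}R\le C(\log n/n)^{1/(2-\beta)}.$$

For $\beta=0$, condition (1) is just boundedness and always holds.

**Proof.** We use a standard consequence of [10, Proposition 2.1] and Talagrand's inequality [5]. Let a uniformly bounded class have $L^2(Q)$ covering numbers at most $(C/u)^C$, for every probability measure $Q$ and radius $0<u\le1$. Take a sample of size $N$, a level $\sigma\ge1/N$ and $x\ge1$. With probability at least $1-e^{-x}$, every member with second moment at most $\sigma^2$ has its empirical mean within
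$$C\sigma\sqrt{(x+\log N)/N}+C(x+\log N)/N$$
of its mean.

Apply this in each fold, conditionally on its training sample, to differences of losses of candidates with at most $K+s$ leaves. The covering condition holds because the leaves form a VC class and the weights lie in a bounded subset of $\mathbb R^J$. Take a union bound over folds and dyadic values of $\sigma$, and average over folds using Jensen's inequality. With $\epsilon=C\log n/n$ and probability at least $1-1/n$, all such candidates satisfy
$$|(R_n-R)(f)-(R_n-R)(g)|\le\sqrt\epsilon\,\|f-g\|+\epsilon.\tag{2}$$
We work on this event.

Let $g$ refine $f$. Put $u=R(f)-R(g)$, $u_n=R_n(f)-R_n(g)$ and $G=G(f)$. The midpoint of $f$ and $g$ also refines $f$, and its risk is $R(f)-u/2-\|f-g\|^2/4$. Hence $\|f-g\|^2\le4G-2u$. With $\theta=1/14$, (2) gives
$$|u_n-u|\le\theta(2G-u)+8\epsilon.$$
Since the supremum of $u$ is $G$, the empirical gain $G_n(f)=\max_gu_n$ satisfies $|G_n(f)-G|\le\theta G+8\epsilon$. A refinement attaining $G_n(f)$ satisfies $(1-\theta)u\ge(1-3\theta)G-16\epsilon$. In particular,
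$$R(\hat f)-R(\hat g)\ge(1-3\theta)G(\hat f)-18\epsilon.$$

For any $f\in\mathcal F_K$, the algorithm ensures $2R_n(\hat f)-G_n(\hat f)\le2R_n(f)-G_n(f)$. By (2),
$$R(\hat f)-R(f)\le\tfrac{1+\theta}2G(\hat f)-\tfrac{1-\theta}2G(f)+\sqrt\epsilon\,\|\hat f-f\|+9\epsilon.$$
Combine the last two displays and use (1). With $t=G(\hat f)+G(f)$,
$$R(\hat g)-R(f)\le-t/4+C\sqrt\epsilon\,t^{\beta/2}+27\epsilon.$$
The supremum of the right side over $t\ge0$ is at most $C\epsilon^{1/(2-\beta)}$. $\Box$

When proving (1) we use the notation
$$h=f-f',\qquad t=G(f)+G(f'),\qquad r=\psi_0-f,\qquad r'=\psi_0-f'.$$

### 3.2 An arbitrary library

**Theorem 3.2.** *For every $P_0$ and every library, the excess risk $R(\hat g)-\inf_{\mathcal F_K}R$ is, with probability at least $1-1/n$ and in expectation, at most*

*(a) $C(\log n/n)^{2/3}$ if $s\ge d$ and $\eta>0$;*

*(b) $C\log n/n$ if $s\ge\min(\kappa,K-1)$, even with $\eta=0$.*

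**Proof.** Since $r'-r=h$,
$$\|h\|^2=\langle r,f'-f\rangle+\langle r',f-f'\rangle.\tag{3}$$
Let $A,A'$ be leaves of $f,f'$, with experts $e,e'$. For an $s$-cell $S$, put $\varphi=\mathbf 1_{A\cap S}(e'-e)$. If $-\eta\le\tau\le1$, then $f+\tau\varphi$ refines $f$, so
$$2\tau\langle r,\varphi\rangle-\tau^2\|\varphi\|^2\le G(f).\tag{4}$$

(a) Take $\tau=\pm\eta\sqrt{G(f)}/2$, or let $\tau\to0$ if $G(f)=0$. As $\|\varphi\|\le2$, we obtain $|\langle r,\varphi\rangle|\le C\sqrt{G(f)}$. Expand $\mathbf 1_{A'}$ by Lemma 2.1(i) and sum over $A,A'$. This gives $\langle r,f'-f\rangle\le C\sqrt{G(f)}$. By symmetry and (3), condition (1) holds with $\beta=1/2$.

(b) Each $A'$ is a disjoint union of at most $C$ pointwise limits of $s$-cells. This is immediate if $s\ge K-1$, and follows from Lemma 2.1(ii) if $s\ge\kappa$. Inequality (4) passes to these limits by dominated convergence. Take $\tau=1/2$ and sum over the resulting partition of the cube:
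$$\langle r,f'-f\rangle\le CG(f)+\|h\|^2/4.$$
By symmetry and (3), condition (1) holds with $\beta=1$. $\Box$

### 3.3 Constant experts

**Theorem 3.3.** *For constant experts and every $K$, Algorithm 1 has expected excess risk at most $C(\log n/n)^\gamma$, with $\gamma$ as in Table 1.*

**Proof.** The entries $1/2$ and $1$ follow from Theorems 3.1 and 3.2(b).

Let $S$ be an $s$-cell and $A$ a leaf of $f$. Replacing $f$ on $A\cap S$ by the mean of $\psi_0$ there shows that $(\int_{A\cap S}r\,d\mu)^2\le G(f)\mu(A\cap S)$. Sum over leaves using Cauchy–Schwarz, and do the same for $f'$. Since $h=r'-r$,
$$\Big|\int_Sh\,d\mu\Big|\le\sqrt{2Kt\,\mu(S)}\qquad\text{for every $s$-cell }S.\tag{5}$$

The function $h$ is constant on each of at most $K^2$ sets $A\cap A'$. We may assume $\|h\|>0$. Let $B$ be the set contributing most to $\|h\|^2$, and let $a\le2$ be the value of $|h|$ on it. Then
$$\|h\|^2\le K^2a^2\mu(B).\tag{6}$$

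**Arbitrary design, $s\ge d$:** Lemma 2.1(i) and (5) give $a\mu(B)\le C\sqrt t$. By (6), condition (1) holds with $\beta=1/2$.

For the uniform design we prove, with the appropriate $m\in\{0,\dots,d-1\}$, that
$$a|B|\le C\sqrt{t\,|B|^{m/d}}.\tag{7}$$
Since $a\le2$, this implies $(a^2|B|)^{2-m/d}\le Ct$. Thus (1) holds with $\beta=d/(2d-m)$, for which $1/(2-\beta)=\gamma_m$.

**Uniform design, vertical cuts, $s=d+m$:** Keep the $m$ shortest sides of the box $B$. Write each of the other sides as a difference of two half-lines. Then $\mathbf 1_B$ is a signed sum of $2^{d-m}$ indicators of $(d+m)$-cells, each of volume at most $|B|^{m/d}$. Now (5) gives (7).

**Uniform design, oblique cuts, $s=m+1$:** We replace $\mathbf 1_B$ by a Gaussian concentrated in $B$, and decompose the Gaussian into cells. For $m=0$ this follows Barron's idea of writing smooth functions as mixtures of half-spaces [3]. For larger $m$ it is a form of Radon inversion [11].

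*Step 1: a Gaussian detects $h$.* By John's theorem [12], the convex set $B$ contains an open ellipsoid of volume at least $d^{-d}|B|$. Let $z(x)$ be an affine map taking it onto the ball $\{|z|<\lambda\}$, where $\lambda\ge1$. Write $dx=\omega\,dz$. Up to factors depending only on $d$, $\omega$ equals $\lambda^{-d}|B|$.

Put $\chi(x)=e^{-|z(x)|^2/2}$. Then $|\int_Bh\chi|\ge c_d\,a\omega$. On the rest of the cube, Cauchy–Schwarz and (6) give
$$\Big|\int_{B^c}h\chi\Big|\le Ka\sqrt{|B|}\,\Big(\omega\int_{|z|\ge\lambda}e^{-|z|^2}dz\Big)^{1/2}\le C_dKa\omega\,\lambda^{d/2}e^{-\lambda^2/4}.$$
Fix $\lambda=\lambda(K,d)$ so that this is at most $c_d\,a\omega/2$. Then
$$\Big|\int h\chi\Big|\ge c\,a|B|.\tag{8}$$

*Step 2: the Gaussian is an average over projections.* Let $p=\max(m,1)$ and $D=p+2d$, and regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. Let $U$ be a uniformly random $p\times D$ matrix with orthonormal rows. Independently, let $\xi\in\mathbb R^p$ have density proportional to $|\xi|^{2d}e^{-|\xi|^2/2}$.

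The vector $U^\top\xi$ is rotation invariant, and its squared length is chi-squared with $D$ degrees of freedom. It is therefore standard Gaussian. If $\Phi$ is the characteristic function of $\xi$, then
$$\chi(x)=E_U\,\Phi(Uz(x)).\tag{9}$$
The function $\Phi$ is a polynomial times a Gaussian, so it and all its derivatives decay rapidly.

If $m=0$, write $\Phi(y)=\int\Phi'(b)\mathbf 1\{y\ge b\}\,db$. Then (5) and (9) give $|\int h\chi|\le C\sqrt t$, which proves (7).

*Step 3: decomposition into prisms when $m\ge1$.* Tile $\mathbb R^m$ by unit cubes $Q$. Apply the fundamental theorem of calculus in each coordinate, starting at the lower corner of $Q$. This is the sectional variation representation of [9]. It writes $\Phi\mathbf 1_Q$ as a signed mixture of indicators of boxes in $Q$, of total weight at most
$$M_Q=\sum_{I\subset\{1,\dots,m\}}\sup_Q|\partial_I\Phi|.$$

Up to null sets, each box is a disjoint union of $m!$ simplices. Almost surely the map $x\mapsto Uz(x)$ has rank $m$. Preimages of null sets are then null, and the preimage of a simplex is an $(m+1)$-cell. With $\rho_Q=\sup_{y\in Q}|y|$, (5), (9) and Jensen's inequality give
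$$\Big|\int h\chi\Big|\le C\sqrt t\,\sum_QM_Q\Big(E_U\,\mu\{x:|Uz(x)|\le\rho_Q\}\Big)^{1/2}.\tag{10}$$

For $z\ne0$, the vector $Uz/|z|$ has density proportional to $(1-|y|^2)^{d-1}$ on the unit ball of $\mathbb R^m$. This density is bounded, so $P_U(|Uz|\le\rho)\le C(\rho/|z|)^m$. Splitting at $|z|=\omega^{-1/d}$ and using $m<d$,
$$\int_{[0,1]^d}|z(x)|^{-m}dx\le\omega\int_{|z|\le\omega^{-1/d}}|z|^{-m}dz+\omega^{m/d}\le C|B|^{m/d}.$$
So the expectation in (10) is at most $C\rho_Q^m|B|^{m/d}$. Rapid decay gives $\sum_QM_Q\rho_Q^{m/2}\le C$. Hence (8) and (10) prove (7). $\Box$

### 3.4 Matching lower bounds

For constant experts, define the minimax excess risk
$$\mathcal E_n(K,s)=\inf_{\tilde g}\sup_{P_0}\Big\{E\,R(\tilde g)-\inf_{\mathcal F_K}R\Big\}.$$
The infimum is over all estimators with values in $\mathcal F_{K+s}$, including randomized ones. The supremum is over all $P_0$, or over those with uniform design.

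We offer the learner two copies of a pattern, with enough leaves to fit only one.

**Definition 2.** A *pattern* is a design $\mu$ with no mass on the boundary of the cube, together with a tree $\phi\in\mathcal F_k$ taking values in $\{-1,0,1\}$. Its *mass* is $\delta=\int\phi^2d\mu$. Let
$$\Gamma(L)=\sup\sum_A\frac{(\int_A\phi\,d\mu)^2}{\mu(A)}\le\delta,$$
where the supremum is over trees with at most $L$ leaves $A$, and null leaves contribute zero. The best $L$-leaf approximation of $\phi$ then has squared error $\delta-\Gamma(L)$. The pattern has *slack* $\Delta\ge0$ if
$$\Gamma(L_1)+\Gamma(L_2)\le\delta+\Delta\quad\text{whenever }L_1,L_2\ge1\text{ and }L_1+L_2\le k+s+1.\tag{11}$$

**Lemma 3.4.** *Given such a pattern, if $K>k$ and $n\delta\ge1$, then*
$$\mathcal E_n(K,s)\ge c\Big(\tfrac1{10}\sqrt{\delta/n}-\Delta\Big).$$
*If $\mu$ is uniform, the bound holds for the uniform design.*

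**Proof.** Divide the cube into $M=K-k+1\ge2$ equal slabs along the first coordinate. Give each slab a rescaled copy of $\mu$ of mass $1/M$. Let $b$ equal $b_j=j/(2M)$ on slab $j$, and set $a=1/(16M)$. Let $\phi_1,\phi_2$ be the copies of $\phi$ in the first two slabs, extended by zero. Put
$$\psi_*=b+a\phi_1+a\phi_2,\qquad f_i=b+a\phi_i\in\mathcal F_K.$$
Then $\|f_i-\psi_*\|^2=a^2\delta/M$. We claim that
$$\|g-\psi_*\|^2\ge a^2(\delta-\Delta)/M\qquad\text{for all }g\in\mathcal F_{K+s}.\tag{12}$$

Assign a leaf of $g$ to slab $j$ if its value differs from $b_j$ by less than $4a$. The levels are $8a$ apart, so no leaf is assigned twice. Let $L_j$ leaves be assigned to slab $j$. At points of slab $j$ outside those leaves, $|g-\psi_*|\ge3a$. Thus (12) holds if some $L_j=0$.

Otherwise $L_1+L_2\le K+s-(M-2)=k+s+1$. For $j=1,2$ separately, delete the leaves not assigned to slab $j$ and clip the remaining values to $[b_j-a,b_j+a]$. The error on slab $j$ increases nowhere: clipping cannot hurt in retained leaves, and elsewhere the new error is at most $2a$. So slab $j$ contributes at least $a^2(\delta-\Gamma(L_j))/M$. Now (11) gives (12).

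Let $u=\phi_1-\phi_2$, so that $\|u\|_1=\|u\|^2=2\delta/M$, and let $\tau=a/(10\sqrt{n\delta})$. Under $P_\pm$, let $Y\in\{-1,1\}$ have conditional mean $\psi_*\pm\tau u$. These means lie in $[-3/4,3/4]$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is at most $10\tau^2\delta$ per observation. By Pinsker's inequality the two sample laws have total variation distance $\mathrm{TV}\le a/4$.

Up to constants not depending on $g$, the risks are $\|g-\psi_*\|^2\mp2\tau\langle g,u\rangle$. Compare $\tilde g$ with $f_1$ under $P_+$ and with $f_2$ under $P_-$. By (12), the two expected excess risks sum to at least
$$-\frac{2a^2\Delta}M+2\tau a\|u\|^2-2\tau(E_+-E_-)\langle\tilde g,u\rangle.$$
The last difference of expectations is at most $2\|u\|_1\mathrm{TV}\le a\|u\|^2/2$. The sum is therefore at least $\frac{2a^2}M\big(\frac1{10}\sqrt{\delta/n}-\Delta\big)$. $\Box$

**Theorem 3.5.** *If $K>2^d+2d$, then in each of the four settings of Table 1 and for every $s\ge0$,*
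$$c\,n^{-\gamma}\le\mathcal E_n(K,s)\le C(\log n/n)^{\gamma}.$$

**Proof.** The upper bound is Theorem 3.3. For the lower bound $c/n$, let $Y\in\{-1,1\}$ be independent of a uniform $X$, with mean $\pm\tau$ where $\tau=c/\sqrt n$. The excess risk is $\|\tilde g\mp\tau\|^2$, and the usual two-point argument applies.

For the other entries we use Lemma 3.4 in two ways:

- A pattern of fixed mass and slack at most $C/n$ gives the exponent $1/2$.
- Patterns of every small mass $\delta$ and slack $C\delta^{2-m/d}$ give the exponent $\gamma_m$. To see this, take $\delta=c\,n^{-d/(3d-2m)}$ with $c$ small.

Every pattern below has $k\le2^d+2d$.

**Arbitrary design, $s<d$:** Put $q=s+1$ and $\phi(x)=\prod_{i\le q}\operatorname{sign}(x_i-\frac12)$, with $\operatorname{sign}0=1$. Then $k=2^q$ and $\delta=1$.

First consider parity on $\{-1,1\}^q$. It has mean zero on every subcube other than a singleton. Let $\Gamma_0(L)$ be the largest fraction of points that are singletons in a partition into at most $L$ subcubes. We claim that
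$$\Gamma_0(L_1)+\Gamma_0(L_2)\le1\quad\text{if }L_1+L_2\le2^q+q.\tag{13}$$
Otherwise the two partitions have $2^q+j$ singletons in total, for some $j\ge1$. The other $2^q-j$ points form at most $q-j$ subcubes. Adding $j-1$ ones then writes $2^q-1$ as a sum of at most $q-1$ powers of two. This is impossible, since its binary expansion has $q$ ones.

Next we choose a design on which oblique cuts behave like vertical ones. For $i\le q$ let
$$X_i=\tfrac12+\sigma_i(4q^2)^{-N_i},$$
with independent uniform $\sigma_i\in\{-1,1\}$ and $N_i\in\{1,\dots,n\}$. Set the other coordinates to $1/2$. A cut tests the sign of
$$w_0+\sum_{i\le q}w_i\sigma_i(4q^2)^{-N_i}.$$
Condition on $N=(N_i)$. If all terms vanish, or one exceeds the sum of the others in absolute value, the cut depends on at most one $\sigma_i$. Otherwise two nonzero terms have absolute ratio in $[1/q,q]$. For a given pair this has probability at most $1/n$, since at most one value of an exponent qualifies once the others are fixed.

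Thus, for any tree with $L\le k+s$ leaves, the leaves conditional on $N$ are subcubes except with probability $C/n$. Its squared error is at least $1-\Gamma_0(L)-C/n$. By (13) the slack is at most $C/n$, for either kind of cut.

**Arbitrary design, $s<\kappa$:** Let $T$ contain the center of the cube and have diameter $1/8$. Take a cube for vertical cuts and a regular simplex for oblique cuts. Let $\phi=\mathbf 1_T$, so $k=\kappa+1$. Spread mass $\delta\le1/2$ uniformly on $T$ and the rest uniformly outside it.

In (11), one of the two trees has at most $\kappa$ leaves. Each of its leaves $A$ is defined by at most $\kappa-1$ cuts. There is a unit vector $u$ such that translation along $u$ maps all these cuts into themselves. For vertical cuts, take an unblocked coordinate direction. For oblique cuts, take $u$ orthogonal to all but one normal and choose its sign.

The translate of $A\cap T$ by $u/4$ lies in $A\setminus T$, so $\mu(A)\ge|A\cap T|/2$. Since $\int_A\phi\,d\mu=\delta|A\cap T|/|T|$, we get $\Gamma(\kappa)\le2\delta^2/|T|$. The slack is at most $C\delta^2$, which gives the exponent $2/3$.

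**Uniform design, vertical cuts, $s<2d$:** For $\ell\le1/4$ let
$$\zeta=\mathbf 1_{[1/2,\,1/2+\ell)}-\mathbf 1_{[1/2-\ell,\,1/2)},\qquad\phi(x)=\prod_{i=1}^d\zeta(x_i).$$
Here $k=2^d+2d$ and $\delta=2^d\ell^d$. For an interval $I\subset[0,1]$ of positive length, $(\int_I\zeta)^2/|I|$ is at most $0$, $4\ell^2$ or $\ell$, according as $I$ has zero, one or two endpoints in $(0,1)$. A box with $j$ such endpoints in total therefore contributes nothing to $\Gamma$ if $j<d$. It contributes at most $C\ell^{3d-j}$ if $d\le j<2d$, and at most $\ell^d$ if $j=2d$.

Call a leaf with $j=2d$ *inner*. From a point of an inner leaf, follow the $2d$ coordinate rays to the boundary of the cube. Their endpoints lie in distinct leaves, because a box containing two of them contains the starting point. None of these leaves is inner. Hence, for $L\le k+s$,
$$\Gamma(L)\le(L-2d)_+\,\ell^d+C\ell^{d+1}.\tag{14}$$

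If some $L_i\le s+1$ in (11), then $\Gamma(L_i)$ is zero for $s<d$ and at most $C\ell^{3d-s}$ otherwise. If both exceed $s+1$, then both are at most $k-1$, and
$$(L_1-2d)_++(L_2-2d)_+\le\max(2^d-1,\ 2^d+s+1-2d).$$
For small $\ell$, (14) then bounds $\Gamma(L_1)+\Gamma(L_2)$ by $\delta$ if $s\le2d-2$, and by $\delta+C\ell^{d+1}$ if $s=2d-1$.

So the slack is zero for $s<d$, where we keep $\ell$ fixed. For $s=d+m$ it is at most $C\ell^{2d-m}\le C\delta^{2-m/d}$.

**Uniform design, oblique cuts, $s\le d$:** For $s=0$, take $\phi=\operatorname{sign}(x_1-\frac12)$ and $k=2$. One of $L_1,L_2$ equals one and $\Gamma(1)=0$, so the slack is zero.

For $s=m+1$, let $\phi=\mathbf 1_T$, where $T$ is a regular simplex of diameter $\ell\le1/4$ containing the center of the cube. Then $k=d+2$ and $\delta=c_d\ell^d$.

Let $A$ be a $j$-cell, with $1\le j\le d$. Choose orthonormal vectors $u_1,\dots,u_{d-j+1}$ orthogonal to all but one of its normals. Choose their signs so that they also preserve the remaining cut. Translate $A\cap T$ by the vectors $2\ell\sum_iz_iu_i$, for integers $0\le z_i\le1/(8d\ell)$. These translates are disjoint and lie in $A$. Thus $|A\cap T|\le C\ell^{d-j+1}|A|$, and summing over leaves gives
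$$\Gamma(j+1)\le C\delta\,\ell^{d-j+1}.$$

If both $L_i\le d+1$, the sum in (11) is at most $C\delta\ell\le\delta$ for small $\ell$. Otherwise one of them is at most $s+1$, and the sum is at most $\delta+C\delta\ell^{d-m}$. The slack is at most $C\delta^{2-m/d}$. $\Box$

**Discussion of Theorem 3.5.** Suppose two nearly tied trees disagree on a set of mass $\delta$. Choosing the wrong one costs about $\sqrt{\delta/n}$. A spare cell $S$ that detects the disagreement earns back about $\delta^2/\mu(S)$. If no $s$-cell detects it, the exponent is $1/2$. If only cells of constant mass do, it is $2/3$. Under the uniform design each further cut confines the cell in one more dimension, giving $\mu(S)\approx\delta^{m/d}$ and the exponent $\gamma_m$.

The first two rows of the table also hold for richer experts.

**Corollary 3.6.** *Fix a library of continuous functions that includes $\pm1$, and let $\eta>0$ and $K>2^d+2d$. Under arbitrary designs, the minimax exponent for candidates with $K+s$ leaves, competing with $\mathcal F_K$, is given by Table 1.*

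**Proof.** The upper bounds are Theorems 3.1 and 3.2. For the lower bounds, rescale the distributions above into $[0,\varepsilon]^d$. As $\varepsilon\to0$, every expert differs there from its value at the origin by $o(1)$, uniformly over $W_\eta$. Replacing experts by these values and clipping to $[-1,1]$ raises the risk by at most $o(1)$. The comparison class contains all trees with constant experts. Apply Theorem 3.5 and let $\varepsilon\to0$ with $n$ fixed. $\Box$

For example, the library $\{\pm1,\pm x_1,\dots,\pm x_d\}$ gives a CSL that fits an $\ell_1$-constrained linear expert in each region.

### 3.5 Many covariates

Theorem 3.5 requires $K$ to be exponential in $d$. The next result shows that a requirement of this kind is necessary.

**Theorem 3.7.** *Consider constant experts, arbitrary designs, either kind of cut, and $K\ge2$. The least $s$ for which $\mathcal E_n(K,s)=o(n^{-1/2})$ satisfies*
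$$\min\{d,\lfloor\log_2(K-1)\rfloor\}\le s\le\min\{d,\,2\lfloor\log_2K\rfloor\}.$$
*At the upper value, $\mathcal E_n(K,s)\le C(\log n/n)^{2/3}$.*

**Proof.** The parity pattern needs only $s<d$ and $K>2^{s+1}$, which proves the lower bound. By Theorem 3.3, it remains to treat $s=2j$ with $j=\lfloor\log_2K\rfloor$.

We use Blum's conversion of trees to decision lists [4]. A tree with at most $K$ leaves has a leaf of depth at most $j$. Delete it and repeat. This orders the leaves of $f$ and produces $j$-cells $S_i$ with
$$A_i\subset S_i\subset A_1\cup\dots\cup A_i.$$
Do the same for $f'$, and order the sets $A_i\cap A'_l$ lexicographically. The $s$-cell $S_i\cap S'_l$ contains $A_i\cap A'_l$ and otherwise meets only earlier sets. Since $h$ is constant on $A_i\cap A'_l$, (5) bounds the integral of $|h|$ there by $\sqrt{2Kt}$ plus its integral over the earlier sets. By induction, $\int|h|\,d\mu\le2^{K^2}\sqrt{2Kt}$. Thus (1) holds with $\beta=1/2$. $\Box$

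## 4 Practical Aspects: Computation, Interpretability and Scope

For fixed $K,s,d$, Algorithm 1 examines polynomially many partitions of the sample and solves a convex quadratic program for each. The degree of the polynomial is large. Our guarantees concern the global minimizer, and do not cover the alternating search of [19]. In Theorem 3.2 the weights are fitted by region, while the library is fitted on whole training samples. Retraining arbitrary learners on each region is not covered.

Fitting the weights matters. Suppose each region must select one of the experts $\pm1$, and let $Y$ be independent of $X$ with mean $\pm\tau$. The excess risk of $g$ is then $2\tau(1\mp\int g\,d\mu)$. Taking $\tau=c/\sqrt n$ shows that no number of regions improves on $n^{-1/2}$.

### 4.1 Implications on interpretability

In the house price example of [19], the oracle sees only latitude and longitude. For a tree oracle on two covariates, Theorem 3.2 gives the exponent $2/3$ with two spare regions. It gives the exponent $1$ with four vertical or three oblique ones, whatever $K$ is. Its proof uses $d$ only through the cuts, so the experts may use further covariates. The fitted model remains a single map with one expert per region.

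### 4.2 Connection to other algorithms

A CSL with a tree oracle is a hard-gated hierarchical mixture of experts [13]. Algorithm 1 is closest to Audibert's star estimator [2, 16], which also improves a base predictor along convex directions. The star estimator may move toward an entire second tree, whereas a refinement may add only $s$ cuts. Gaïffas and Lecué [8] asked how few library members a fast aggregate can use, and our question is the analogue for regions.

The exponent $1/(2-\beta)$ is familiar from margin conditions [18]. There $\beta$ is an assumption on the distribution of the response. Here it is supplied by the spare cuts. Finally, bicriteria clustering [1] also spends extra regions, but does so to ease computation.

## 5 Conclusions

A bounded number of spare regions can replace the Bernstein condition in the analysis of the CSL. For constant experts and $K>2^d+2d$, we determined the exponent that each additional region buys. It depends on both the shape of the cuts and the design. Oblique and vertical cuts first beat $n^{-1/2}$ at the same point under arbitrary designs, yet under the uniform design oblique cuts are ahead by $d-1$ regions at every step. We have not determined the logarithmic factors, the best dependence of the constants on $K$ and $d$, or the exact threshold in Theorem 3.7.
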